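\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Capacity guarantees for unsignalized intersections\\ with partially consistent drivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drivers on a minor road wait for a gap in a Poisson priority stream that exceeds their critical headway. The usual capacity formula, evaluated at the mean critical headway, is too low if drivers resample their headway independently at every attempt. It is too high if they never resample, and the true capacity may then be zero. This paper treats the behavior in between. The successive critical headways of a driver may form any stationary sequence, and we measure his consistency by the maximal correlation $\kappa$ between its past and its future. We prove that $\kappa\le 1/2$ guarantees at least the mean-headway capacity, for every headway distribution and every flow, and that $1/2$ cannot be increased. This is one member of a family of explicit lower bounds that reduce to the three classical capacity formulas at $\kappa=0$, $1/2$ and $1$. The exponent in these bounds is optimal for $\kappa\le1/2$. We also allow permanent differences between drivers, in the form of a Gaussian random effect. With lognormal headways and independent fluctuations within a driver, the capacity drops from at least the mean-headway value to zero as soon as the permanent share of the variance of the log-headway exceeds one half.
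\end{abstract}

\section{Introduction}
At a priority intersection, the first driver on the minor road inspects the gaps in the major stream one by one, until he finds one that exceeds his critical headway $T$. This threshold is not a constant in practice, but capacity calculations usually replace it by a single average value. It is therefore important to know when this replacement is safe.

Abhishek, Boon, Mandjes and N\'u\~nez-Queija \cite{source} compare three types of behavior for a Poisson major stream of rate $q$. In B$_1$ everyone uses the value $\E[T]$. In B$_2$ an independent $T$ is drawn at each attempt, and in B$_3$ it is drawn once per driver. Write
\begin{equation}\label{eq:Lambda}
M(a):=\big(\E[e^{aqT}]\big)^{1/a},\qquad M(0):=e^{q\E[T]},\qquad \Lambda(a):=\frac{q}{M(a)-1}.
\end{equation}
The three capacities are $\bar\lambda_2=\Lambda(-1)$, $\bar\lambda_1=\Lambda(0)$ and $\bar\lambda_3=\Lambda(1)$. It is shown in \cite{source} that $\bar\lambda_2\ge\bar\lambda_1\ge\bar\lambda_3$, and that heavy tails make $\bar\lambda_3$ vanish. So the extent to which a driver repeats himself decides whether the mean-headway formula is conservative or entirely misleading.

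Observed critical headways vary both between drivers and within a driver \cite{ashworth,daganzo}. The customary justification for using B$_1$ is that the two effects roughly cancel \cite{troutbeck}. Capacity formulas are available for populations of driver types, when the attempts of a driver are independent given his type \cite{catchpole,wegmann,heidemann}, and there are extensions with impatience, platooning and merging times \cite{platoon,general}. We know of no result that locates the boundary between safe and unsafe behavior, or that allows general dependence between attempts.

We let the headways of a driver form an arbitrary stationary sequence, and call the maximal correlation $\kappa\in[0,1]$ between its past and its future the \emph{consistency} of the driver. Our main result is
\begin{equation}\label{eq:main}
\bar\lambda\ \ge\ \Lambda(2\kappa-1)\ \ge\ \bar\lambda_1\qquad\text{whenever }\kappa\le\tfrac12 .
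\end{equation}
The exponent $2\kappa-1$ cannot be lowered, and for each $\kappa>1/2$ the inequality $\bar\lambda\ge\bar\lambda_1$ can fail. For $\kappa>1/2$ we prove a bound of the same form with a larger exponent, which ends in $\bar\lambda_3$ at $\kappa=1$. Our second result adds a permanent Gaussian driver effect to fluctuations of consistency at most $1/2$. In that model we obtain the optimal exponent on the whole range from B$_2$ to B$_3$.

Inequality \eqref{eq:main} is a statement about the mean number of trials until the first success, when the success probabilities are dependent. Spectral comparisons are available for Markov chains \cite{leon}, and hitting times have been studied under mixing conditions \cite{abadi}. For conditionally independent trials driven by a Gaussian variable, the corresponding bound is a case of Borell's reverse hypercontractive inequality \cite{borell,mos}. We assume no Markov property, no Gaussian structure and no decay of dependence. The proof converts the correlation bound into a differential inequality for the mean number of attempts, to which we apply a maximum principle.

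Section \ref{sect:model} describes the model, and Section \ref{sect:analysis} proves the bound on the number of attempts. Section \ref{sect:capacity} derives the consequences for capacity and delay. Examples are given in Section \ref{sect:examples}, and open questions in Section \ref{sect:conclusions}.

\section{Preliminaries}\label{sect:model}
Cars arrive on the major and the minor road according to independent Poisson processes of rates $q>0$ and $\lambda$. Each minor-road driver has a sequence $T_1,T_2,\ldots$ of positive, finite critical headways. The sequences of different drivers are i.i.d.\ and independent of the arrivals. At his $j$-th attempt, the driver at the head of the queue compares $T_j$ with the time $\tau_j$ until the next major-road car. If $\tau_j\ge T_j$ he crosses, which takes time $T_j$. Otherwise he lets that car pass and tries again.

The $\tau_j$ are independent and exponential with rate $q$. As in \cite{source}, the minor road is an M/G/1 queue whose service time $Y$ is the time spent at the head of the queue. Its capacity is $\bar\lambda=1/\E[Y]$. Here and in \eqref{eq:Lambda} we put $1/\infty=0$. The function $M$ is nondecreasing, being a power mean of $e^{qT}$.

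We assume that $(T_j)$ is strictly stationary, extend it to $j\in\mathbb Z$, and write $T$ for a generic term. It has \emph{consistency at most} $\kappa\in[0,1]$ if
\begin{equation}\label{eq:kappa}
\Cov(A,B)\le\kappa\sqrt{\Var(A)\Var(B)}
\end{equation}
for all square-integrable functions $A$ of $(T_j)_{j\le0}$ and $B$ of $(T_j)_{j\ge1}$. The least such $\kappa$ is the coefficient $\rho(1)$ of mixing theory \cite{bradley}. It does not increase when a fixed function is applied to every $T_j$. For nonconstant $T$, there are three basic examples.
\begin{itemize}
\item Behavior B$_2$ has consistency $0$, and consistency $0$ forces independence.
\item Behavior B$_3$ has consistency $1$.
\item A \emph{$\kappa$-sticky} driver keeps his current headway with probability $\kappa$, and otherwise resamples it. By the Markov property, $\Cov(A,B)=\kappa\Cov(g_1(T),g_2(T))$, where $g_1(T_0)=\E[A\mid T_0]$ and $g_2(T_1)=\E[B\mid T_1]$. His consistency is therefore $\kappa$.
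\end{itemize}
Since \eqref{eq:kappa} gives $2\Cov(A,B)\le\kappa(\Var A+\Var B)$, it implies
\begin{align}
\E[(A-B)^2]&\ge(1-\kappa)(\Var A+\Var B),\label{eq:c1}\\
\kappa\,\E[(A-B)^2]&\ge2(1-\kappa)\Cov(A,B).\label{eq:c2}
\end{align}

\section{Analysis of the number of attempts}\label{sect:analysis}
Given the headways, attempt $j$ succeeds with probability $f_j:=e^{-qT_j}$ and fails with probability $x_j:=1-f_j$. The mean number of attempts is
\[
N:=\sum_{k\ge0}u_k,\qquad u_k:=\E[x_1\cdots x_k],\quad u_0:=1.
\]

\begin{lemma}\label{lem:Y}
We have $\E[Y]=(N-1)/q$ and $\E[Y^2]\le2q^{-2}\sum_{k\ge1}ku_k$.
\end{lemma}
\begin{proof}
Write $Y=\sum_kY_k$, where $Y_k=\min(\tau_k,T_k)$ if the first $k-1$ attempts fail, and $Y_k=0$ otherwise. Conditionally on the headways,
\[
\E[\min(\tau_k,T_k)]=\frac{x_k}q,\qquad
\frac q2\,\E[\min(\tau_k,T_k)^2]=\E[\tau_k1_{\{\tau_k<T_k\}}]\le\frac{x_k}q .
\]
Hence $\E[Y_k]=u_k/q$, $\E[Y_k^2]\le2u_k/q^2$, and $\E[Y_jY_k]\le u_k/q^2$ for $j<k$. Summation gives both claims.
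\end{proof}

Thus $\bar\lambda=q/(N-1)$, and we need upper bounds on $N$.

\vspace{2mm}\noindent
\textbf{Looking backward and forward:} For the moment let $x_j$ be any fixed function of $T_j$ with finitely many values, all in $[0,1)$. Define $f_j=1-x_j$, $u_k$ and $N$ as before, and put
\[
U_j:=1+x_j+x_jx_{j-1}+\cdots,\qquad V_j:=1+x_j+x_jx_{j+1}+\cdots .
\]
These variables are bounded, are at least $1$, and have mean $N$. The variable $U_0$ depends only on the past, and $V_1$ only on the future. We abbreviate
\[
x:=x_0,\qquad f:=f_0,\qquad U:=U_{-1},\qquad V:=V_1,\qquad y:=Nf\in(0,N].
\]
Then $U_0=1+xU$ and $V_0=1+xV$. By stationarity,
\begin{equation}\label{eq:basic}
\E[xU]=\E[xV]=N-1,\qquad \E[xUV]=\sum_{k\ge1}ku_k .
\end{equation}

\begin{lemma}\label{lem:key}
Suppose that the consistency is at most $\kappa$. Then
\begin{equation}\label{eq:keyA}
\kappa\,\E[xf(UV)^{3/2}]+(1-2\kappa)\,\E[xUV]\le(1-\kappa)N(N-1).
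\end{equation}
If moreover $\kappa>0$, and $t\in[0,1)$ solves $t(1+t)=2(1-\kappa)$, then
\begin{equation}\label{eq:keyB}
\E[xfUV]\le N-\E[y^t].
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi$ be continuous on $[1,\infty)$. Stationarity gives
\[
\E\big[U_0V_1(\psi(V_1)-\psi(U_0))\big]=\E\big[U_{-1}V_0(\psi(V_0)-\psi(U_{-1}))\big].
\]
Substitute $U_0V_1=V_1+xUV$ and $U_{-1}V_0=U_{-1}+xUV$, and shift the term $\E[U_{-1}(\psi(V_0)-\psi(U_{-1}))]$ by one step. This yields
\begin{equation}\label{eq:identity}
\E\big[(V_1-U_0)(\psi(V_1)-\psi(U_0))\big]
=\E\big[xUV\big(\psi(U_0)-\psi(U)+\psi(V_0)-\psi(V)\big)\big].
\end{equation}

First take $\psi(u)=u$. As $U_0-U=1-fU$ and $V_0-V=1-fV$,
\[
\E[(V_1-U_0)^2]=2\E[xUV]-\E[xfUV(U+V)]\le2\E[xUV]-2\E[xf(UV)^{3/2}].
\]
Also $\Cov(U_0,V_1)=\E[xUV]-N(N-1)$. Inserting both expressions in \eqref{eq:c2} proves \eqref{eq:keyA}.

Next take $\psi=\log$. On the right of \eqref{eq:identity}, use $\log(U_0/U)\le1/U-f$ and $\log(V_0/V)\le1/V-f$. On the left, use the classical inequality $(v-u)\log(v/u)\ge4(\sqrt v-\sqrt u)^2$, followed by \eqref{eq:c1}. With \eqref{eq:basic} we obtain
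\[
\E[xfUV]\le N-1-2(1-\kappa)\big(\Var\sqrt U+\Var\sqrt V\big).
\]
To deduce \eqref{eq:keyB}, it suffices to show that
\begin{equation}\label{eq:var}
\E[y^t]-1\le2t(1+t)\Var\sqrt V,
\end{equation}
because time reversal gives the same bound with $U$ in place of $V$.

We have $f=(1+V_1-V_0)/V_1$, so $f^t\le V_1^{-t}(1+t(V_1-V_0))$. Concavity gives $(1-t)V_1^{-t}(V_1-V_0)\le V_1^{1-t}-V_0^{1-t}$, and the right side has mean zero. Hence $\E[y^t]\le N^t\E[V^{-t}]$. Put $R:=\sqrt V\ge1$ and $z:=\E[R]\ge1$, so that $N=z^2+\Var R$. Then
\[
N^t\E[V^{-t}]=(N^t-z^{2t})\E[V^{-t}]+\E[(z/R)^{2t}]\le t\Var R+\E[(z/R)^{2t}].
\]
For fixed $R$, the function $h(w):=(w/R)^{2t}-1+2t(R-w)/w$ vanishes at $w=R$. For $w\ge1$, the mean value theorem gives
\[
|h'(w)|=2t\,w^{-2}R^{-2t}\,|w^{2t+1}-R^{2t+1}|\le2t(2t+1)|w-R|.
\]
Thus $h(z)\le t(2t+1)(z-R)^2$, and taking expectations gives $\E[(z/R)^{2t}]\le1+t(2t+1)\Var R$. This proves \eqref{eq:var}.
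\end{proof}

We also need an elementary inequality.

\begin{lemma}\label{lem:tangent}
Let $0\le\kappa\le1/2$ and $\chi(y)=\int_1^yu^{-2\kappa}\,du$. For real numbers $y>0$ and $N\ge\max(1,y)$,
\[
(N-y)y^{-\kappa}\ge N-1-\big(1+\kappa(N-1)\big)\chi(y).
\]
\end{lemma}
\begin{proof}
The left side minus the right side is affine in $N$, with slope $y^{-\kappa}-1+\kappa\chi(y)$. This slope is nonnegative, since $\chi(y)\ge\log y$ and $y^{-\kappa}\ge1-\kappa\log y$. So we may take $N=\max(1,y)$.

If $y\le1$, we need $(1-y)y^{-\kappa}\ge-\chi(y)$. Write $y=e^{-2s}$ and $p=1-2\kappa$, and multiply by $y^{-p/2}$. The claim becomes $\sinh s\ge\sinh(ps)/p$, with right side $s$ when $p=0$. It holds because $\sinh$ is convex on $[0,\infty)$.

If $y\ge1$, we need $(1+\kappa(y-1))\chi(y)\ge y-1$. The inequalities of Jensen and Bernoulli give
\[
\chi(y)\ge(y-1)\Big(\frac{1+y}2\Big)^{-2\kappa}\ge\frac{y-1}{1+\kappa(y-1)}.\qedhere
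\]
\end{proof}

\vspace{2mm}\noindent
\textbf{A maximum principle:} The conditional expectation $\E[UV\mid T_0]$ is the gradient of $N$ with respect to the failure probabilities. Lemma \ref{lem:key} therefore consists of two first-order differential inequalities for $N$, and we can use a comparison argument of the kind familiar from Hamilton--Jacobi equations. Define
\begin{equation}\label{eq:a}
a(\kappa):=\begin{cases}2\kappa-1,&0\le\kappa\le\frac12,\\[1mm]
\frac12\big(3-\sqrt{9-8\kappa}\,\big),&\frac12<\kappa\le1.\end{cases}
\end{equation}
In the second case $a(\kappa)=1-t=2\kappa-1+t^2$, with $t$ as in Lemma \ref{lem:key}.

\begin{theorem}\label{thm:N}
Let $(T_j)$ be a nonnegative stationary sequence of consistency at most $\kappa$, and let $x_j=1-e^{-qT_j}$. Then $N\le M(a(\kappa))$.
\end{theorem}
\begin{proof}
If $\kappa=0$, the $T_j$ are independent and $N=M(-1)$. Let $\kappa>0$ and $a:=a(\kappa)>-1$. The variables $\min(n,2^{-n}\lfloor2^nT_j\rfloor)$ increase to $T_j$ and have consistency at most $\kappa$. By monotone convergence, we may assume that $T$ takes finitely many values $s_1,\ldots,s_d$, with probabilities $p_1,\ldots,p_d>0$.

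We keep the sequence $(T_j)$ fixed and vary the failure probabilities. For $\xi\in[0,1)^d$, set $x_j=\xi_i$ on $\{T_j=s_i\}$. The actual values correspond to $\xi_i^*=1-e^{-qs_i}$, and Lemma \ref{lem:key} holds for every $\xi$. The function $N(\xi)$ is a power series that converges for $\max_i|\xi_i|<1$. Termwise differentiation and stationarity give
\[
\frac{\partial N}{\partial\xi_i}=p_i\,\E[UV\mid T_0=s_i].
\]
Write $\pi:=\E[UV\mid T_0]$, and recall that $y=Nf$. Define
\[
\chi(y):=\int_1^yu^{-a-1}\,du,\qquad\Phi(\xi):=\E[\chi(y)].
\]
Then $\E[y^{-a}]=1-a\Phi$, and the theorem is equivalent to $\Phi(\xi^*)\le0$.

Suppose that $\Phi(\xi^*)>0$. As $\xi\to0$ we have $y=1+\E[x]-x+O(|\xi|^2)$, so $\Phi=O(|\xi|^2)$, whereas $N-1\ge\sum_ip_i\xi_i$. Hence $\Phi/(N-1)$ extends continuously to the origin, with value $0$. It attains a maximum $\gamma>0$ on the box $\prod_i[0,\xi_i^*]$, at some point $\xi\ne0$. From now on all quantities are evaluated at that point. In particular $N>1$ and $\Phi=\gamma(N-1)$.

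The function $\Phi-\gamma(N-1)$ is also maximal there. A positive coordinate can be decreased without leaving the box, so the corresponding partial derivative is nonnegative. Writing $\pi_i$ and $y_i$ for the values of $\pi$ and $y$ on $\{T_0=s_i\}$, this derivative equals
\[
p_i\Big(\frac{\pi_i\,\E[y^{-a}]}N-Ny_i^{-a-1}-\gamma\pi_i\Big).
\]
We conclude that
\begin{equation}\label{eq:gradient}
D\pi\ge N^2y^{-a-1}\quad\text{on }\{x>0\},\qquad\text{where }D:=\E[y^{-a}]-\gamma N=1-\gamma-(1+a)\gamma(N-1).
\end{equation}
Clearly $D<1$. Since $\Prob(x>0)>0$, inequality \eqref{eq:gradient} also shows that $D>0$.

\emph{The case $\kappa\le1/2$.} Here $1+a=2\kappa$. On $\{x>0\}$ we use \eqref{eq:gradient}, $D^{-3/2}\ge D^{-1}$, and the weighted arithmetic--geometric mean inequality, to get
\[
\kappa f\pi^{3/2}+(1-2\kappa)\pi\ \ge\ \frac{N^2}D\big(\kappa y^{1-3\kappa}+(1-2\kappa)y^{-2\kappa}\big)\ \ge\ \frac{N^2}D(1-\kappa)y^{-\kappa}.
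\]
By the conditional Jensen inequality, \eqref{eq:keyA} remains true with $\pi$ in place of $UV$. As $Nx=N-y$, it follows that
\[
\E[(N-y)y^{-\kappa}]\le D(N-1).
\]
By Lemma \ref{lem:tangent}, the left side is at least $(N-1)\big(1-\gamma-\kappa\gamma(N-1)\big)$. This contradicts $D=1-\gamma-2\kappa\gamma(N-1)$.

\emph{The case $\kappa>1/2$.} Here $a=1-t>0$. Combining \eqref{eq:gradient} with \eqref{eq:keyB} gives $N\E[y^{-a}]-\E[y^t]\le D(N-\E[y^t])$, that is,
\[
(1-D)\big(N-\E[y^t]\big)\le a\gamma N(N-1).
\]
But $1-D=\gamma N+a\gamma(N-1)>\gamma N$, and $N-\E[y^t]\ge N-N^t\ge a(N-1)>0$. This is again a contradiction.
\end{proof}

\section{Impact of driver consistency on capacity}\label{sect:capacity}
We now return to the intersection. The following theorem places every stationary behavior on the scale \eqref{eq:Lambda}.

\begin{theorem}\label{thm:capacity}
Let $\kappa\in[0,1]$.
\begin{itemize}
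\item[(i)] If the critical headways are stationary with consistency at most $\kappa$, then $\bar\lambda\ge\Lambda(a(\kappa))$ for every $q>0$. In particular, $\bar\lambda\ge\bar\lambda_1$ if $\kappa\le1/2$.
\item[(ii)] Let $T$ be bounded and nonconstant, and let $b<2\kappa-1$. Then $\kappa$-sticky drivers have $\bar\lambda<\Lambda(b)$ for all sufficiently small $q$.
\end{itemize}
Hence consistency at most $\kappa$ guarantees $\bar\lambda\ge\bar\lambda_1$ for all distributions and flows if and only if $\kappa\le1/2$.
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{lem:Y} and Theorem \ref{thm:N}. For (ii), let $m$ and $\sigma^2>0$ be the mean and variance of $T$, and let $c$ be the correlation of $T_1$ and $T_2$. As $q\downarrow0$,
\begin{equation}\label{eq:light}
\begin{aligned}
N\ge1+u_1+u_2&=1+qm+\tfrac12q^2\big(m^2+(2c-1)\sigma^2\big)+O(q^3),\\
M(b)&=1+qm+\tfrac12q^2\big(m^2+b\sigma^2\big)+O(q^3).
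\end{aligned}
\end{equation}
Sticky drivers have $c=\kappa$, so $N>M(b)$ for small $q$.
\end{proof}

For $\kappa<1/2$ the bound is positive for every headway distribution, however heavy its tail. In this range the mean waiting time before reaching the head of the queue, $\E[W]$, is controlled as well.

\begin{corollary}\label{cor:delay}
Suppose that the consistency is at most $\kappa<1/2$, and that $\lambda<L:=\Lambda(2\kappa-1)$. Then the queue is stable, and in steady state
\[
\E[W]\le\frac{1-\kappa}{1-2\kappa}\cdot\frac{\lambda}{L-\lambda}\Big(\frac1q+\frac1L\Big).
\]
The same holds with $\bar\lambda_1$ in place of $L$ if $\lambda<\bar\lambda_1$.
\end{corollary}
\begin{proof}
By \eqref{eq:basic} and \eqref{eq:keyA}, $\sum_kku_k\le\frac{1-\kappa}{1-2\kappa}N(N-1)$. Monotone convergence extends this from finitely supported to general $T$. Now apply Lemma \ref{lem:Y} and the Pollaczek--Khinchine formula $\E[W]=\lambda\E[Y^2]/(2-2\lambda\E[Y])$. The resulting bound increases with $N$, and $N\le1+q/L\le1+q/\bar\lambda_1$.
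\end{proof}

\vspace{2mm}\noindent
\textbf{Permanent differences between drivers:} A trait that permanently changes a driver's headway distribution can be recovered from both his past and his future. It makes the consistency equal to $1$, however small its influence. We therefore treat it separately, using a random-effects model in the spirit of \cite{daganzo}:
\begin{equation}\label{eq:effects}
T_j=H\big(\sqrt\theta\,Z+\sqrt{1-\theta}\,Z_j\big),\qquad 0\le\theta\le1.
\end{equation}
Here $H:\mathbb R\to(0,\infty)$ is nondecreasing, so any headway distribution can be represented. The variable $Z$ is standard normal. The sequence $(Z_j)$ is stationary, is independent of $Z$, and has standard normal marginals. It need not be jointly Gaussian.

We use Borell's inequality \cite{borell} in the following form. Let $(X,Z)$ be jointly Gaussian with standard normal marginals and correlation $\sqrt\theta$. If $g>0$ is bounded, $r'<r<1$ and $\theta\le(1-r)/(1-r')$, then
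\begin{equation}\label{eq:borell}
\big\|\E[g(X)\mid Z]\big\|_{r'}\ge\|g(X)\|_r ,
\end{equation}
where $\|G\|_r=(\E[G^r])^{1/r}$ and $\|G\|_0=\exp\E[\log G]$.

\begin{theorem}\label{thm:effects}
Consider model \eqref{eq:effects}.
\begin{itemize}
\item[(i)] If $(Z_j)$ has consistency at most $\kappa\le1/2$, then for every $q>0$
\[
\bar\lambda\ge\Lambda(2\bar\kappa-1),\qquad\text{where }\bar\kappa:=\theta+(1-\theta)\kappa .
\]
For each such pair $(\theta,\kappa)$, no smaller exponent is valid for all $H$, $(Z_j)$ and $q$.
\item[(ii)] If $\theta>1/2$ and $\E[e^{\varepsilon T}]=\infty$ for all $\varepsilon>0$, then $\bar\lambda=0$ for every $q>0$, whatever the dependence in $(Z_j)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The bound is Theorem \ref{thm:capacity} for $\theta=0$, and the formula for B$_3$ for $\theta=1$. Let $0<\theta<1$ and $0<p\le1$. Apply \eqref{eq:borell} with $g=e^{-pqH}$, $r'=-1/p$ and $r=1-\theta(1+1/p)$, and raise both sides to the power $-1/p$. This gives
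\begin{equation}\label{eq:compose}
\E\Big[\big(\E[e^{-pqT}\mid Z]\big)^{-1/p}\Big]\le M(-pr)=M\big(\theta-p(1-\theta)\big).
\end{equation}
Given $Z$, the headways are stationary with consistency at most $\kappa$. If $\kappa<1/2$, take $p=1-2\kappa$. Theorem \ref{thm:N} then bounds $N$ by the left side of \eqref{eq:compose}, and $\theta-p(1-\theta)=2\bar\kappa-1$. If $\kappa=1/2$, Theorem \ref{thm:N} gives $N\le\E[\exp(q\E[T\mid Z])]$. This is the increasing limit of the left side of \eqref{eq:compose} as $p\downarrow0$, so $N\le M(\theta)=M(2\bar\kappa-1)$.

For optimality, let $(Z_j)$ be $\kappa$-sticky and take $H(u)=n+1+\max(-n,\min(u,n))$. The correlation of $T_1$ and $T_2$ tends to $\bar\kappa$ as $n\to\infty$, and \eqref{eq:light} applies.

(ii) The case $\theta=1$ is B$_3$, so let $\theta<1$. Put $P:=\E[f_1\mid Z]$. Since $x_1\cdots x_k\ge1-f_1-\cdots-f_k$,
\[
N\ge\E\Big[\sum_{k\ge0}(1-kP)^+\Big]\ge\E\Big[\frac1{2P}\Big].
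\]
As $T$ has no exponential moment, there are $t_n\to\infty$ with $\log\Prob(T>t_n)=o(t_n)$. Define $b_n$ by $\Prob(Z>b_n)=\Prob(T>t_n)$. Then $H(u)>t_n$ for $u>b_n$, and the Gaussian tail bound gives $b_n=o(\sqrt{t_n})$. Consider the event
\[
\sqrt\theta\,Z\ge b_n+\sqrt{2(1-\theta)qt_n}.
\]
On this event $P\le e^{-qt_n}+\Prob(Z_1\le-\sqrt{2qt_n})\le2e^{-qt_n}$. Its probability is $\exp(-\frac{1-\theta}\theta qt_n+o(t_n))$. Therefore
\[
N\ge\tfrac14\exp\Big(\frac{2\theta-1}\theta\,qt_n+o(t_n)\Big)\to\infty .\qedhere
\]
\end{proof}

\vspace{2mm}\noindent
\textbf{Safety margins and impatience:} Suppose that $T>\delta$ for a constant $\delta\ge0$, and that a driver who accepts a gap at attempt $j$ makes way for his successor after $T_j-\delta$ time units. We define the capacity as the throughput of a saturated minor road.

\begin{corollary}\label{cor:margin}
Let $\E[T]<\infty$. Suppose that the consistency is at most $1/2$, or that Theorem \ref{thm:effects}(i) applies with $\bar\kappa\le1/2$. Then the capacity with safety margin $\delta$ is at least
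\[
\frac{qe^{-qt_c}}{1-e^{-qt_f}},\qquad t_c:=\E[T],\quad t_f:=\E[T]-\delta .
\]
\end{corollary}
\begin{proof}
Consider the instants at which an accepted critical headway expires. These are renewal epochs. The next driver started his first attempt $\delta$ time units earlier, and no major-road car has passed since. A cycle is therefore distributed as $Y$ with $T_1$ replaced by $T_1-\delta$. As in Lemma \ref{lem:Y}, its mean is
\[
q^{-1}\,\E[(1-e^{q\delta}f_1)V_2]=q^{-1}(N-e^{q\delta}).
\]
Here we used $\E[f_1V_2]=1$, which follows from $V_1=1+x_1V_2$ and $N<\infty$. Finally, $N\le e^{qt_c}$.
\end{proof}

This expression is the potential-capacity formula of the Highway Capacity Manual, with critical headway $t_c$ and follow-up time $t_f$ \cite{nchrp}.

Lemma \ref{lem:Y} does not require stationarity, and $u_k$ is monotone in the headways. The lower bounds on $\bar\lambda$ and the bound on $\E[W]$ thus remain valid for impatient drivers who use any headways $T_j'\le T_j$ that are independent of the traffic. The bounds are then computed from the stationary sequence $(T_j)$.

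\section{Numerical results and practical examples}\label{sect:examples}

\subsection{Example 1: between the classical models}
Let $T$ be $4$ seconds with probability $0.9$ and $34$ seconds otherwise, a distribution also used in \cite{source}, and let $q=360$ veh/h. For sticky drivers, $v:=\E[V_1\mid T_1]$ satisfies $v=1+x_1(\kappa v+(1-\kappa)N)$. Solving for $v$ and taking expectations gives
\[
\bar\lambda=q\,\frac{\E[f/(1-\kappa x)]}{\E[x/(1-\kappa x)]}.
\]
The table compares this capacity with the guarantee of Theorem \ref{thm:capacity}, which covers all behaviors of the given consistency. Capacities are in veh/h.
\begin{center}
\begin{tabular}{l|ccccc}
Consistency $\kappa$ & $0$ & $1/4$ & $1/2$ & $3/4$ & $1$\\ \hline
Guarantee $\Lambda(a(\kappa))$ & 555 & 478 & 355 & 177 & 108\\
Sticky drivers & 555 & 529 & 484 & 393 & 108
\end{tabular}
\end{center}
The guarantees $555$, $355$ and $108$ are the classical values $\bar\lambda_2$, $\bar\lambda_1$ and $\bar\lambda_3$.

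\subsection{Example 2: lognormal headways}
Let $\log T_j=\mu+\sigma_bZ+\sigma_wZ_j$, with independent standard normal variables $Z,Z_1,Z_2,\ldots$ and $\sigma_b,\sigma_w>0$. Theorem \ref{thm:effects} applies with $\kappa=0$ and $\theta=\sigma_b^2/(\sigma_b^2+\sigma_w^2)$. For every $q>0$ it gives
\[
\bar\lambda\ge\bar\lambda_1>0\quad\text{if }\sigma_b\le\sigma_w,\qquad\qquad\bar\lambda=0\quad\text{if }\sigma_b>\sigma_w .
\]
Variation within drivers fully compensates for variation between drivers up to the point where the two are equal. Beyond that point the long-run capacity jumps to zero, because of rare, very cautious drivers. The ordinary correlation between two headways of a driver is $(e^{\sigma_b^2}-1)/(e^{\sigma_b^2+\sigma_w^2}-1)$, which can be arbitrarily small while $\sigma_b>\sigma_w$. It therefore cannot replace the consistency in Theorem \ref{thm:capacity}.

\subsection{Example 3: exact cancellation}
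Outside the two classes above, there is a behavior for which only the mean matters. At attempt $j+1$, let the driver draw a fresh headway from a distribution $F$ with probability $1/(j+1)$. Otherwise he repeats one of his $j$ earlier headways, chosen uniformly. By \cite{blackwell}, the $T_j$ are i.i.d.\ given a Dirichlet process $Q$ with parameter measure $F$. So $N=\E[1/\int g\,dQ]$ with $g(s)=e^{-qs}$. The Cifarelli--Regazzini identity \cite{cifarelli} states that, for $z>0$,
\[
\E\Big[\Big(1+z\int g\,dQ\Big)^{-1}\Big]=\exp\Big(-\int\log(1+zg)\,dF\Big).
\]
Multiplying by $z$ and letting $z\to\infty$ gives $N=e^{q\E[T]}$. These drivers have $\bar\lambda=\bar\lambda_1$ for every $F$ and every $q$.

\section{Concluding remarks}\label{sect:conclusions}
The capacity of a minor road is in general not a function of the mean critical headway. Under Poisson priority traffic, the mean nevertheless provides a guarantee for every stationary behavior of consistency at most $1/2$, and this threshold is sharp. In the Gaussian random-effects model, the same threshold applies to the combined consistency $\bar\kappa$.

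For general stationary behavior with $1/2<\kappa<1$ we have not determined the best exponent. It lies between $2\kappa-1$ and $a(\kappa)$, which differ by at most $4(1-\kappa)^2$. We expect the lower value to be correct. By the proof of Theorem \ref{thm:N}, it would suffice to establish \eqref{eq:keyB} with $t=2(1-\kappa)$. It is also open whether the threshold $1/2$ persists when the major stream is platooned.

\end{document}
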